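# Reweighting or Adaptive Regularization? The Optimal Pair for Heteroskedastic and Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare or noisy examples can be handled by changing their weight in the loss or by changing the strength of regularization around them. We determine how the two should be combined for squared loss with a Lipschitz penalty on one-dimensional inputs. We find the exact asymptotic minimum of the risk over all label-independent example weights and all penalty functions, however rough and however dependent on the sample size. The optimal penalty is the reciprocal of the root-mean-square slope of the target, and it involves neither the input density $q$ nor the noise variance $\sigma^2$. These enter only through the weights, as $q^{-3/5}\sigma^{-4/5}$. No penalty can compensate for a different weight profile, and the resulting loss can grow polynomially in the imbalance ratio. The proof rests on a sharp bias–variance inequality for one-dimensional Green's functions.

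## 1 Introduction

Training data are often sparse in some regions of the input space and noisy in others. One response is to reweight the loss, for instance by inverse frequency or inverse variance. Cao et al. (2021) observed that these rules conflict on examples that are both rare and noisy. Their method, heteroskedastic adaptive regularization (HAR), leaves the loss alone and varies the strength of a Lipschitz penalty. They derive its formula in a one-dimensional nonparametric model.

That derivation optimizes the penalty with the weights held fixed, so it does not compare the two remedies. We ask: *if the weights and the penalty may both be chosen freely, which of them should respond to density and noise?*

At first the choice seems immaterial, since the local bandwidth depends only on the ratio of penalty to weight. However, a varying penalty also pulls the local average sideways, while a varying weight does not. The pull is useful only when it cancels curvature of the target. The penalty should therefore follow the target, and the weights should set the bandwidth.

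For smooth choices this is a short calculation. The difficulty is to rule out all other choices. Weights can concentrate on a few examples, and a penalty can oscillate or nearly disconnect the domain. The fit is then not described by the usual equivalent kernel, and the expansions of Silverman (1984) and Wang et al. (2013) do not apply. Better kernel shapes do exist, so an irregular choice could plausibly win. We prove that it cannot.

Our main contributions are as follows. (i) We obtain the exact optimal risk over all pairs of weights and penalties, for a general prior and in the worst case, with an explicit optimal pair. (ii) We show that the optimal weight profile is necessary, and that group-wise constant penalties lose even the optimal rate. (iii) We quantify the cost of standard weighting rules, and find the rate $(\log n)/n$ in the degenerate case where the optimal constant vanishes.

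## 2 Optimal Weights and Penalties for Heteroskedastic Datasets

### 2.1 Backgrounds

**Data model.** Inputs $x_1,x_2,\dots$ are i.i.d. with density $q$ on $[0,1]$. A target $f^\star:[0,1]\to\mathbb R^p$ is drawn independently from a prior $\Pi$, which may be a point mass. Given the inputs and the target, labels are independent with means $f^\star(x_i)$. The noise level is $\sigma^2(x)=\mathbb E[|y-f^\star(x)|^2\mid x]$, averaged over $\Pi$.

This covers regression. It also covers classification with one-hot labels, where $f^\star$ is the vector of class probabilities and $\sigma^2=1-\mathbb E|f^\star|^2$.

Call a function *regular* if it is piecewise continuous and lies between two positive constants. We assume that $q$ and $\sigma$ are regular, and write $r=\sigma^2/q$.

**Weighted and regularized training.** We consider

$$\hat f=\operatorname*{argmin}_f\ \frac1n\sum_{i=1}^n w_i|y_i-f(x_i)|^2+\int_0^1\rho(x)|f'(x)|^2dx. \tag{1}$$

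A *pair* $(w,\rho)$ consists of weights $w_i\ge0$, not all zero, and a measurable $\rho$ lying between two positive constants. The pair, including those constants, may depend arbitrarily on $n$, the inputs and the model. It may not depend on the labels or on the draw from $\Pi$. As in Cao et al. (2021), we measure the balanced test error

$$\mathrm{MSE}(w,\rho)=\mathbb E\Big[\int_0^1|\hat f-f^\star|^2dx\ \Big|\ x_1,\dots,x_n\Big].$$

All asymptotic statements hold almost surely over the inputs.

**Slope and residual curvature.** Regard $F(x)=f^\star(x)$ as a curve in the Hilbert space $\mathcal H=L^2(\Pi;\mathbb R^p)$. We assume that $F$ is $C^2$ and that $F'$ never vanishes. Define

$$v=\|F'\|,\qquad s=\big(\|F''\|^2-\langle F',F''\rangle^2/v^2\big)^{1/2}.$$

Thus $v$ is the root-mean-square slope, and $s$ measures the part of the second derivative that is orthogonal to the slope. Both are constant for a stationary prior. With three or more classes, $s$ can be positive even for a fixed target.

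### 2.2 The Optimal Pair on One-Dimensional Data

We begin with smooth choices. Let $h=n^{-1/5}$ and $\delta=n^{-1/3}$. For a regular function $w$, let $w^\sharp$ denote the weights $w(x_i)$, multiplied by $h^2/\delta^2$ when $x_i$ is within $\delta$ of $0$ or $1$. This correction makes the boundary bias negligible. For nonnegative $\rho\in H^1[0,1]$, set

$$\mathcal J(w,\rho)=\int_0^1\Big[\Big(\frac{(\rho v)'}{wq}\Big)^2+s^2k^4+\frac r{4k}\Big]dx,\qquad k=\sqrt{\frac{\rho}{wq}}. \tag{2}$$

**Proposition 1.** *If $w$ is regular and $\rho\in C^1[0,1]$ is positive, then $\limsup n^{4/5}\,\mathrm{MSE}(w^\sharp,h^2\rho)\le\mathcal J(w,\rho)$. This remains true if the weights are perturbed by label-independent factors that tend to $1$ uniformly.*

Here $hk$ is the local bandwidth. The first term of (2) vanishes when $\rho\propto1/v$. The sum of the other two is smallest at $k^5=r/(16s^2)$. This suggests the pair

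$$\rho^\star=\frac1v,\qquad w^\star=\frac{(4s)^{4/5}}{v}\;q^{-3/5}\sigma^{-4/5},$$

with value

$$C^\star=5\cdot2^{-16/5}\int_0^1r^{4/5}s^{2/5}dx.$$

Our main theorem says that no pair does better. Its proof is in Appendix A.

**Theorem 1.** *With the infimum taken over all pairs,*

$$\lim_{n\to\infty}n^{4/5}\inf_{(w,\rho)}\mathrm{MSE}(w,\rho)=C^\star .$$

*If $s>0$ on $[0,1]$, the limit is attained by $((w^\star)^\sharp,h^2\rho^\star)$.*

In the worst-case version, the optimal penalty is uniform.

**Corollary 1.** *Let $p=1$, let the noise variance be $\sigma^2(x)$ for every target, and let $\mathcal F=\{f\in C^2:|f'|\le L,\ |f''|\le M\}$ with $L,M>0$. Then*

$$\lim_{n\to\infty} n^{4/5}\inf_{(w,\rho)}\sup_{f^\star\in\mathcal F}\mathrm{MSE}(w,\rho)=5\cdot2^{-16/5}M^{2/5}\int_0^1r^{4/5}dx .$$

*The limit is attained by the constant penalty $h^2$ and the weights $w^\sharp$, where $w=(4M)^{4/5}q^{-3/5}\sigma^{-4/5}$.*

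The next theorem shows that the work of the weights cannot be handed to the penalty.

**Theorem 2.** *Suppose that $s>0$ on $[0,1]$. Fix a regular function $w$ and use the weights $w(x_i)$, with or without the boundary correction.*

*(a) We have $\liminf n^{4/5}\inf_\rho\mathrm{MSE}\ge\min_\rho\mathcal J(w,\rho)$. This is strictly larger than $C^\star$ unless $w$ is a.e. a constant multiple of $w^\star$.*

*(b) If the penalty is $\lambda_n\rho_0$ for a step function $\rho_0>0$ with at least one jump, then $n^{4/5}\,\mathrm{MSE}\to\infty$ for every choice of $\lambda_n>0$.*

Finally, $C^\star=0$ exactly when $s\equiv0$. This happens for a known scalar target with nonvanishing slope, where the penalty can cancel all of the interior bias.

**Theorem 3.** *If $s\equiv0$, then $\inf_{(w,\rho)}\mathrm{MSE}(w,\rho)\asymp(\log n)/n$. The rate is attained with $\rho=1/v$.*

### 2.3 Consequences for Choosing the Weights

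**Rare and noisy examples.** For a stationary prior, or in the worst case, the optimal weight is proportional to

$$(1/q)^{3/5}\,(1/\sigma^2)^{2/5}.$$

The conflict between inverse-frequency and inverse-variance weighting is settled by a weighted geometric mean. By Proposition 1, $q$ and $\sigma$ may be replaced by uniformly consistent estimates from an independent sample, with the risk taken conditionally on that sample.

**Relation to HAR.** HAR multiplies the penalty on each group by $(qI)^{3/5}$, where $I$ is the Fisher information of the loss. For the Gaussian likelihood, both $I$ and the weight on the squared error equal $\sigma^{-2}$. Our weight is then $I/(qI)^{3/5}$. So HAR's factor is the correct one, but it should divide the loss. Placed on the penalty group by group, it falls under Theorem 2(b), whereas even a constant penalty attains $O(n^{-4/5})$ with the boundary correction.

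## 3 Comparison with Baselines

**Setting.** We compare weighting rules analytically, giving each one its best adaptive penalty. Take a stationary prior with $s>0$. To model interleaved groups, let $q,\sigma,w$ repeat a fixed regular pattern $m$ times across $[0,1]$. We show in Appendix C.2 that

$$\lim_{m\to\infty}\frac{\min_\rho\mathcal J(w,\rho)}{C^\star}=\frac{\big(\int(wq)^{-2}\big)^{1/5}\big(\int r\sqrt{wq}\big)^{4/5}}{\int r^{4/5}} . \tag{3}$$

The right side is also the ratio achieved by the best constant penalty.

**Result.** On finely interleaved groups, adaptive regularization therefore gains nothing over uniform regularization, while reweighting can gain an unbounded factor. Table 1 evaluates (3) when a fraction $\kappa^{-4/5}$ of the domain is either $\kappa$ times less dense or $\kappa$ times noisier in variance than the rest.

*Table 1: Order of the ratio (3) as $\kappa\to\infty$.*

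| Weights, with the best adaptive penalty | Rare groups | Noisy groups |
|---|---|---|
| Uniform | $\kappa^{6/25}$ | $\kappa^{4/25}$ |
| Inverse variance, $\sigma^{-2}$ | $\kappa^{6/25}$ | $\kappa^{6/25}$ |
| Inverse frequency, $q^{-1}$ | $\kappa^{4/25}$ | $\kappa^{4/25}$ |
| Ours, $q^{-3/5}\sigma^{-4/5}$ | $1$ | $1$ |

## 4 Related Work

**Adaptive penalties.** Pintore et al. (2006) use piecewise constant penalties, and Storlie et al. (2010) make the penalty an inverse power of a pilot derivative. The closest work is Wang et al. (2013), on which Cao et al. (2021) build. With inverse-variance weights and a fixed smooth penalty shape, they derive the analogue of (2) and prove that a constrained minimizer exists. They also note that step functions fall outside their expansion. Our lower bound concerns the actual risk, frees the weights, and is uniform over rough, $n$-dependent choices.

**Reweighting.** Davies and Meise (2008) move the smoothing parameter of a spline onto the observations to adapt to local features. De Boor (2001) treats the computation of splines with both kinds of weight. Delicado and del Río (1997) study weights in kernel regression through the asymptotic integrated error. Ma et al. (2023) analyze unweighted and importance-weighted kernel ridge regression under covariate shift. We know of no earlier sharp bound over all weights, or over all pairs.

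**Equivalent kernels and bandwidths.** Proposition 1 follows the approach of Silverman (1984), Nychka (1995) and Abramovich and Grinshtein (1999). The rule $k^5\propto r/s^2$ has the form of the classical optimal local bandwidth (Fan and Gijbels, 1992). Cancelling bias by varying the amount of smoothing goes back at least to Abramson (1982). Replacing the Laplace kernel underlying (2) by Epanechnikov's (1969) kernel would multiply $C^\star$ by about $0.80$. Theorem 1 thus needs more than positivity of the smoother. We use the classical product form of its Green's function (Gantmacher and Krein, 2002).

## 5 Conclusion

For the objective (1), the penalty should follow the slope of the target, and the weights should account for density and noise. This division is optimal among all pairs, including the leading constant. Our results concern squared loss, one-dimensional inputs and label-independent tuning. They do not cover cross-entropy, weights learned from the training losses, or the deep networks on which HAR was evaluated.

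## References

- F. Abramovich and V. Grinshtein. Derivation of equivalent kernel for general spline smoothing: a systematic approach. *Bernoulli*, 1999.
- I. Abramson. On bandwidth variation in kernel estimates—a square root law. *Ann. Statist.*, 1982.
- K. Cao, Y. Chen, J. Lu, N. Arechiga, A. Gaidon, and T. Ma. Heteroskedastic and imbalanced deep learning with adaptive regularization. *ICLR*, 2021. arXiv:2006.15766.
- P. L. Davies and M. Meise. Approximating data with weighted smoothing splines. *J. Nonparametr. Stat.*, 2008. arXiv:0712.1692.
- C. de Boor. Calculation of the smoothing spline with weighted roughness measure. *Math. Models Methods Appl. Sci.*, 2001.
- P. Delicado and M. del Río. Weighted nonparametric regression. *Comm. Statist. Theory Methods*, 1997.
- V. A. Epanechnikov. Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.*, 1969.
- J. Fan and I. Gijbels. Variable bandwidth and local linear regression smoothers. *Ann. Statist.*, 1992.
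- F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.
- C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 2023.
- D. Nychka. Splines as local smoothers. *Ann. Statist.*, 1995.
- A. Pintore, P. Speckman, and C. C. Holmes. Spatially adaptive smoothing splines. *Biometrika*, 2006.
- B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, 1984.
- C. B. Storlie, H. D. Bondell, and B. J. Reich. A locally adaptive penalty for estimation of functions with varying roughness. *J. Comput. Graph. Statist.*, 2010.
- X. Wang, P. Du, and J. Shen. Smoothing splines with varying smoothing parameter. *Biometrika*, 2013. arXiv:1306.1868.

## A Proof of Theorem 1

We first prove a deterministic inequality between the variance of a smoother and its mean squared displacement. We then bound that displacement by the bias on short intervals. The matching upper bound comes last.

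### A.1 Preliminaries

For a fixed regular $w$, Hoeffding's inequality on a grid and the Borel–Cantelli lemma give, almost surely,

$$\Delta_n:=\sup_x\Big|\frac1n\sum_{x_i\le x}w(x_i)-\int_0^xwq\Big|=O\big(\sqrt{(\log n)/n}\big)=o(h^2).$$

We fix inputs for which this holds for $w=1$ and for the countably many weight functions used below. Every interval $I$ of length at least $\delta/2$ then contains $\asymp n|I|$ inputs. For absolutely continuous $g$ on an interval $J$, possibly $\mathcal H$-valued, integration by parts gives

$$\Big\|\frac1n\sum_{x_i\in J}w(x_i)g(x_i)-\int_Jwqg\Big\|\le2\Delta_n\Big(\sup_J\|g\|+\int_J\|g'\|\Big). \tag{4}$$

A *smoother* on $J=[\alpha,\beta]\subset[0,1]$ is given by a penalty $\rho$ and finitely many nodes $z_i\in J$ with masses $\omega_i\ge0$, not all zero. Its energy is

$$\mathcal E(f,g)=\int_J\rho f'g'+\sum_i\omega_if(z_i)g(z_i).$$

Starting from $U(\alpha)>0$ and $V(\beta)>0$, solve

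$$\rho U'(x)=\sum_{z_i\le x}\omega_iU(z_i),\qquad-\rho V'(x)=\sum_{z_i>x}\omega_iV(z_i). \tag{5}$$

Both functions are positive and Lipschitz, $U$ is nondecreasing, and $V$ is nonincreasing. Put

$$G(x,y)=G_y(x)=U(x\wedge y)V(x\vee y),\qquad K_i=\omega_iG_{z_i}.$$

By (5), $\sum_iK_i$ has derivative zero. Scale $V$ so that $\sum_iK_i=1$, which means $\rho(U'V-UV')=1$. Integration by parts gives $\mathcal E(G_y,g)=g(y)$. Hence $G(y,y)=\sup_g g(y)^2/\mathcal E(g,g)$, and the fit to responses $y_i$ is $\sum_iK_iy_i$.

For (1) we have $J=[0,1]$, $z_i=x_i$ and $\omega_i=w_i/n$. Therefore

$$\mathrm{MSE}=\|B\|_2^2+\sum_i\sigma^2(x_i)\|K_i\|_2^2,\qquad B=\bar F-F,\qquad \bar F=\sum_iK_iF(x_i).$$

Let $T=F'/v$. Where $s>0$, let $\nu=(F''-\langle F'',T\rangle T)/s$. Then $\nu$ is a unit vector orthogonal to $T$, $\langle F'',\nu\rangle=s$, and $T'=(s/v)\nu$. Where $s=0$, we have $T'=0$.

### A.2 A sharp inequality for arbitrary smoothers

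Define the displacement moments $m_j(x)=\sum_iK_i(x)(z_i-x)^j$ for $j=1,2$, and the widths

$$P(y)=\frac{\int_\alpha^yU}{U(y)},\qquad Q(y)=\frac{\int_y^\beta V}{V(y)},\qquad Z_-(y)=\frac{(\int_\alpha^yU)^2}{\int_\alpha^yU^2},\qquad Z_+(y)=\frac{(\int_y^\beta V)^2}{\int_y^\beta V^2},$$

with $Z_-(\alpha)=Z_+(\beta)=0$. Let $Z=Z_-+Z_+$, $\epsilon=\sup|m_1|$ and $\ell=\sup(P+Q)\le|J|$.

**Lemma 1.** *Every smoother satisfies*

$$\int_JZ\le4|J|^{1/2}\Big(\frac12\int_Jm_2+9\epsilon\ell\Big)^{1/2}. \tag{6}$$

*If $\|m_1\|_2,\|m_2\|_2\le\gamma\le1$, then $\epsilon\le C\gamma^{2/3}$ and $\ell\le C\gamma^{2/5}$ for an absolute constant $C$.*

*Proof.* **Step 1: $\int Z_-\le2\int P$.** Let $\theta=Z_-/P>0$. Differentiation gives $Z_-'=2\theta-\theta^2\le1$. Hence

$$2P-Z_--\tfrac18(Z_-^2)'=Z_-\frac{(2-\theta)^2(2+\theta)}{4\theta}\ge0 .$$

Integrate and use $Z_-(\alpha)=0$.

**Step 2: $\int P^2\le\frac12\int m_2+9\epsilon\ell$.** Put $a=U'/U$, $b=-V'/V$, and

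$$\pi_-=\sum_{z_i\le x}K_i(x)=\rho U'V,\qquad\pi_+=1-\pi_-=-\rho UV',\qquad d_\pm=\sum_iK_i(x)(z_i-x)_\pm .$$

Then $a\pi_+=b\pi_-$ and $m_1=d_+-d_-$. The product form of $G$ gives, a.e.,

$$P'=1-aP,\qquad Q'=-1+bQ,\qquad d_+'=ad_+-\pi_+,\qquad d_-'=-bd_-+\pi_- .$$

In particular,

$$1+m_1'=ad_++bd_-\ge0. \tag{7}$$

Define $e=Pd_++Qd_-\ge0$ and $D=P\pi_+-Q\pi_-$. The equations above give $e'=m_1-D$. Since

$$P(y)d_+(y)=\int_\alpha^y\sum_iK_i(x)(z_i-y)_+\,dx,$$

and symmetrically for $Qd_-$, Fubini's theorem gives $\int e=\frac12\int m_2$.

Next, $P-D=(P+Q)\pi_-$. Using (7) and $b\pi_-=a\pi_+$,

$$(1+m_1')(P-D)+am_1D=a\big[(\pi_-d_++\pi_+d_-)(P+Q)+(d_+-d_-)D\big]=ae,$$

because the coefficients of $d_+$ and $d_-$ in the bracket are $P$ and $Q$. Substituting this into $(eP)'=P(m_1-D)+e-P\cdot ae$ yields the key identity

$$(eP)'=e-P^2+m_1P(1-aD)-m_1'\,P(P-D). \tag{8}$$

The left side integrates to $e(\beta)P(\beta)\ge0$. We bound the integrals of the last two terms.

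We have $|D|\le\ell$ and $\int aP=|J|-P(\beta)\le1$. So $\int|m_1P(1-aD)|\le2\epsilon\ell$.

For the last term, let $c_i=\int_JK_i$, so that $\sum_ic_i=|J|$. The product form gives

$$D(y)=\int_\alpha^y\sum_{z_i>y}K_i-\int_y^\beta\sum_{z_i\le y}K_i=(y-\alpha)-\sum_{z_i\le y}c_i .$$

Thus $D$ has total variation at most $2$. The same holds for $P$, since $P'=1-aP$. Both $P$ and $P-D$ lie in $[0,\ell]$. Hence $P(P-D)$ has total variation at most $6\ell$, vanishes at $\alpha$, and is at most $\ell$. Integration by parts gives $|\int m_1'P(P-D)|\le7\epsilon\ell$, which completes Step 2.

Steps 1 and 2, their mirror images for $Z_+$ and $Q$, and Cauchy–Schwarz prove (6).

**Step 3: bounds on $\epsilon$ and $\ell$.** Suppose $m_1(x)=t>0$. Then $x+t\le\beta$, and (7) gives $m_1(x+u)\ge t-u$ for $0\le u\le t$. So $\gamma^2\ge t^3/3$. Negative values are symmetric, and $\epsilon\le(3\gamma^2)^{1/3}$.

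Each $K_i/U$ is nonincreasing. For $x<y$ with $y-x\ge2\epsilon$, Jensen's inequality therefore gives

$$m_2(x)\ge\frac{U(x)}{U(y)}\sum_iK_i(y)(z_i-x)^2\ge\frac{U(x)}{U(y)}\cdot\frac{(y-x)^2}4 .$$

Take $t=3\gamma^{2/5}\ge2\epsilon$ and split the integral defining $P(y)$ at $y-t$. Cauchy–Schwarz gives $P(y)\le t+4\gamma(3t^3)^{-1/2}\le C\gamma^{2/5}$. The bound for $Q$ is symmetric. ∎

We now turn Lemma 1 into a variance bound. The function $K_i$ is a multiple of $U$ to the left of $z_i$ and a multiple of $V$ to the right. So its integrals over the two sides equal $Z_\mp(z_i)^{1/2}$ times its $L^2$ norms there. Consequently

$$c_i^2\le Z(z_i)\|K_i\|_2^2,\qquad c_i=K_i(z_i)(P+Q)(z_i)\le\ell .$$

Suppose that $\alpha,\beta$ are not inputs, and that the nodes are $\alpha$, $\beta$ and the inputs in $J$. The $c_i$ belonging to inputs sum to at least $|J|-2\ell$. The functions $Z_\pm$ have total variation at most $2$, by $Z_-'\le1$ and its mirror image. Cauchy–Schwarz, (4) with $w=1$, and Lemma 1 give

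$$n\sum_{x_i\in J}\|K_i\|_2^2\ \ge\ \frac{(|J|-C\gamma^{2/5})_+^2}{4(\sup_Jq)\,|J|^{1/2}\big(\frac12\int_Jm_2+C\gamma^{16/15}\big)^{1/2}+C\Delta_n}. \tag{9}$$

Now let the masses at $\alpha$ and $\beta$ tend to infinity. The fits converge weakly in $H^1$, hence uniformly, to those of the *pinned* smoother, which is constrained to interpolate at $\alpha$ and $\beta$. Thus (9) also holds for pinned smoothers with $\gamma<1$.

### A.3 The lower bound

**Lemma 2.** *Consider pairs along a subsequence with $\mathrm{MSE}=O(h^4)$ and $h^{-2}B\rightharpoonup B_\infty$ weakly in $L^2([0,1];\mathcal H)$. On $\{s>0\}$ let $B_\perp=\langle B_\infty,\nu\rangle$. Then $B_\perp\ge0$ a.e., and*

$$\liminf h^{-4}\,\mathrm{MSE}\ \ge\ \|B_\infty\|_2^2+\int_{\{s>0\}}\frac r4\sqrt{\frac s{B_\perp}} .$$

*Proof.* Call a closed interval $I$ *good* if

$$s_I:=\min_Is-\max_{x,y\in I}\|F''(x)-F''(y)\|>0 .$$

Fix a good $I$ and $0<\tau<|I|/4$. By Markov's inequality, there is $J=[\alpha,\beta]\subset I$, depending on $n$, with $\|B(\alpha)\|+\|B(\beta)\|=O(h^2)$. We can take its ends to be within $\tau$ of those of $I$ and different from all inputs.

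Form the pinned smoother on $J$ with the given penalty and the given masses at the inputs in $J$. Write $\tilde K_i,u_\alpha,u_\beta$ for its kernels, with $\tilde K_i=0$ if $x_i\notin J$. Write $m_1,m_2$ for its moments and $\tilde B$ for its bias on $F$. Any global fit, restricted to $J$, solves the pinned problem with its own end values. Hence on $J$,

$$K_i=\tilde K_i+u_\alpha K_i(\alpha)+u_\beta K_i(\beta),\qquad B=\tilde B+u_\alpha B(\alpha)+u_\beta B(\beta). \tag{10}$$

So $K_i\ge\tilde K_i\ge0$ and $\|\tilde B\|_2=O(h^2)$.

By Taylor's theorem, $\tilde B=m_1F'+\frac12m_2(F''+\xi)$, where $\|\xi\|$ is at most the oscillation of $F''$ on $I$. Therefore

$$\langle\tilde B,\nu\rangle\ge\tfrac12s_Im_2,\qquad v|m_1|\le\|\tilde B\|+Cm_2 .$$

It follows that $\|m_1\|_2,\|m_2\|_2=O(h^2)$. The definition of $m_2$ also gives

$$u_\alpha(x)\le\frac{m_2(x)}{(x-\alpha)^2},\qquad u_\beta(x)\le\frac{m_2(x)}{(\beta-x)^2}. \tag{11}$$

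Since $0\le u_\alpha,u_\beta\le1$, both tend to zero in $L^2(J)$. By (10), $\|B-\tilde B\|_{L^2(J)}=o(h^2)$. Consequently

$$0\le\frac{s_I}2\int_Jm_2\le h^2\Big(\int_IB_\perp+C\sqrt\tau+o(1)\Big),$$

with $C$ independent of $\tau$.

Apply (9) with $\gamma=O(h^2)$, noting that $\gamma^{16/15}=o(h^2)$, $\Delta_n=o(h)$ and $nh^5=1$. Letting $n\to\infty$ and then $\tau\to0$, we obtain $\int_IB_\perp\ge0$ and

$$\liminf h^{-4}\sum_i\sigma^2(x_i)\int_IK_i^2\ \ge\ |I|\,\frac{\inf_I\sigma^2}{4\sup_Iq}\Big(\frac{s_I}{|I|^{-1}\int_IB_\perp}\Big)^{1/2}.$$

Sum over the good dyadic intervals of length $2^{-j}$ and let $j\to\infty$. Every point with $s>0$ eventually lies in a good interval. Lebesgue differentiation and Fatou's lemma give $B_\perp\ge0$ and the variance term. Weak lower semicontinuity gives the bias term. ∎

Now take any pairs and a subsequence along which $h^{-4}\mathrm{MSE}$ has a finite limit. Lemma 2 applies along a further subsequence. Writing $B_\perp=sk^2$, the limit is at least

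$$\int_{\{s>0\}}\Big(s^2k^4+\frac r{4k}\Big)\ge C^\star .$$

### A.4 The upper bound

*Proof of Proposition 1.* Let $\mu=wq$ and $\|g\|_h^2=\|g\|_2^2+h^2\|g'\|_2^2$. Write $\mathcal E,G$ for the smoother without boundary correction, and $\mathcal E^\sharp,G^\sharp$ for the corrected one. Since $\|g\|_\infty^2\le2h^{-1}\|g\|_h^2$, (4) gives, uniformly in $f$ and $g$,

$$\mathcal E(f,g)=h^2\int\rho f'g'+\int\mu fg+o(1)\|f\|_h\|g\|_h . \tag{12}$$

This persists under the stated perturbation of the weights. It follows that $\mathcal E(g,g)\asymp\|g\|_h^2$, $G(y,y)\asymp h^{-1}$ and $\|G_y\|_2^2\le C/h$.

**Effect of the correction.** Let $\varphi=G_y/G(y,y)$, and define $\varphi^\sharp$ likewise. The function $g=(\varphi^\sharp-\varphi)_+$ vanishes at $y$, so

$$\mathcal E(g,g)=\mathcal E(\varphi^\sharp-\varphi,g)=-(\mathcal E^\sharp-\mathcal E)(\varphi^\sharp,g)\le0 .$$

Hence $\varphi^\sharp\le\varphi$. Since $G^\sharp(y,y)\le G(y,y)$, we also have $G^\sharp\le G$.

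The corrected mass of $[0,\delta]$ is $\asymp h^2/\delta$. For $y\le\delta$, comparing $g(y)$ with its weighted average over that interval gives $g(y)^2\le C\delta h^{-2}\mathcal E^\sharp(g,g)$ for all $g$. The same holds near $1$. Since $\|\varphi\|_2^2\le Ch$,

$$\|G^\sharp_y\|_2^2\le C\delta^2h^{-3}\quad\text{for $y$ within $\delta$ of }\{0,1\}. \tag{13}$$

**Bias.** We have $\mathcal E^\sharp(B,g)=-h^2\int\rho F'g'$. Taking $g=G_x^\sharp$ gives

$$B(x)=h^2\int_0^1G^\sharp(x,y)(\rho F')'(y)\,dy-h^2\big[\rho(y)F'(y)G^\sharp(x,y)\big]_{y=0}^{y=1}. \tag{14}$$

By (13), the boundary term has squared $L^2$ norm $O(h\delta^2)=o(h^4)$. The integral term has norm at most $h^2g_n(x)$, where $g_n=\int G_y\psi(y)dy$ and $\psi=\|(\rho F')'\|$.

We have $\mathcal E(g_n,g)=\int\psi g$. For any fixed smooth $u$, (12) gives

$$|\mathcal E(u-g_n,g)|\le(\|\mu u-\psi\|_2+o(1))\|g\|_h.$$

Taking $g=u-g_n$ and approximating $\psi/\mu$ by $u$ shows that $g_n\to\psi/\mu$ in $L^2$. Since $\psi^2=((\rho v)')^2+\rho^2s^2$, we obtain the first two terms of (2).

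**Variance.** There are $O(n\delta)$ corrected examples, each of mass $O(h^2/(n\delta^2))$. By (13) they contribute $O(h/(n\delta))=o(h^4)$. For the other examples, use $G^\sharp\le G$ and compare $G_y$ with

$$\Gamma_y(x)=\frac{\exp(-|x-y|/(hk(y)))}{2\mu(y)hk(y)} .$$

This is the Green's function of $-h^2\rho(y)\partial_x^2+\mu(y)$ on the line. It has $\|\Gamma_y\|_h=O(h^{-1/2})$ and decays exponentially on the scale $h$. So (12) gives

$$\mathcal E(\Gamma_y,g)-g(y)=o(h^{-1/2})\|g\|_h,$$

uniformly for $y$ in compact sets that avoid $0$, $1$ and the discontinuities of $\mu$. On such sets $\|G_y-\Gamma_y\|_h=o(h^{-1/2})$, and hence $h\|G_y\|_2^2\to1/(4\mu^2k)$. Elsewhere $h\|G_y\|_2^2$ stays bounded. Summing over the inputs, the variance is at most

$$\frac{1+o(1)}{nh}\int\frac{qw^2\sigma^2}{4\mu^2k}=(1+o(1))\,h^4\int\frac r{4k}.\qquad∎$$

If $s>0$, then $\mathcal J(w^\star,\rho^\star)=C^\star$. In general, replace $s$ by $s+1/j$ in $w^\star$ and let $j\to\infty$. This completes the proof of Theorem 1. ∎

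*Proof of Corollary 1.* With $\rho=1$ and $\psi=M$, the preceding proof is uniform over $\mathcal F$ and gives the upper bound.

For the lower bound, fix $0<\eta<M$. Choose a smooth periodic function whose second derivative is bounded by $M$ and has root mean square at least $M-\eta$. Rescale it to a period so short that it belongs to $\mathcal F$. A uniformly random shift of it is a prior on $\mathcal F$ with $v$ constant and $s\ge M-\eta$. The worst-case risk dominates the risk under this prior. Apply Theorem 1 and let $\eta\to0$. ∎

## B Proof of Theorem 2

Take any penalties and a subsequence as in Lemma 2. We identify $B_\infty$ through the flux $\rho\bar F'$.

**Long displacements are negligible.** We claim that for each $\eta>0$,

$$\sup_x\sum_{|x_j-x|>\eta}K_j(x)=O(h^4). \tag{15}$$

Partition $[0,1]$ into finitely many good intervals of length at most $\eta/3$. Consider one of them, $[t,t']$, with $J$ as in Lemma 2. Since $\|m_2\|_2=O(h^2)$, (11) provides a point in the middle third of $J$ where $u_\alpha+u_\beta=O(h^2)$.

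If $x_j>t'$, then $K_j$ is nondecreasing on $[0,t']$, and (10) gives $K_j(t)\le Ch^2K_j(t')$. Every interval $[x,x+\eta]\subset[0,1]$ contains two cells of the partition. Thus $K_j(x)\le C^2h^4K_j(x+\eta)$ whenever $x_j>x+\eta$. Sum over $j$ and argue symmetrically on the left to get (15).

**The flux is tangent to $F$.** Put $\Phi_n(x)=h^{-2}\sum_{x_i\le x}\omega_iB(x_i)$. By the Euler–Lagrange equation, $\Phi_n=h^{-2}\rho\bar F'$ a.e. The coefficients $S_{ij}=\omega_iK_j(x_i)$ are nonnegative and symmetric, so terms with both points to the left of $x$ cancel:

$$\Phi_n(x)=h^{-2}\sum_{x_i\le x<x_j}S_{ij}\big(F(x_j)-F(x_i)\big).$$

Let $\phi_n(x)=h^{-2}v(x)\sum_{x_i\le x<x_j}S_{ij}(x_j-x_i)\ge0$. Use Taylor's theorem when $x_j-x_i\le\eta$. For the remaining terms use (15) and $\sum_i\omega_i=O(1)$. As $\eta$ is arbitrary,

$$\|\Phi_n(x)-\phi_n(x)T(x)\|\le o(1)\,(1+\phi_n(x)). \tag{16}$$

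**The limit of the flux.** Write $\bar F(x)=F(0)+\int_0^1F'(t)H_t(x)dt$, where $H_t=\sum_{x_i>t}K_i$. The function $H_t$ is a nonnegative multiple of $U$ on $[0,t]$, and $1-H_t$ is a nonnegative multiple of $V$ on $[t,1]$. So $H_t$ is nondecreasing with values in $[0,1]$. Hence $B$ is bounded and $\int\|B'\|\le2\int v$. By (4) and $\Delta_n=o(h^2)$,

$$\Phi_n(y)-\Phi_n(\tfrac12)=\int_{1/2}^ywq\,h^{-2}B+o(1), \tag{17}$$

uniformly on compact subsets of $(0,1)$. The right side is bounded.

If $\phi_n(\frac12)$ were unbounded, (16) and (17) would force $T(y)=T(\frac12)$ for all $y$, contradicting $s>0$. So along a further subsequence, $\Phi_n(y)$ converges weakly for each $y\in(0,1)$. By (16) the limit is $\rho_\infty(y)F'(y)$ with $\rho_\infty\ge0$. By (17), $\rho_\infty\in H^1$ and

$$B_\infty=\frac{(\rho_\infty F')'}{wq},\qquad B_\perp=\frac{s\rho_\infty}{wq}.$$

Lemma 2 now gives $\liminf h^{-4}\mathrm{MSE}\ge\mathcal J(w,\rho_\infty)$.

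**Part (a).** Since $s>0$, the functional $\mathcal J(w,\cdot)$ is coercive on the nonnegative functions in $H^1$. It is weakly lower semicontinuous, by compact embedding and Fatou's lemma, so it has a minimizer. This gives the stated bound. By (2), the minimum equals $C^\star$ only if $\rho v$ is constant and $k^5=r/(16s^2)$ a.e. In that case $w=\rho/(qk^2)\propto w^\star$.

**Part (b).** Suppose that $\mathrm{MSE}=O(h^4)$ along a subsequence, and extract limits as above. We have $\Phi_n/\rho_0=\lambda_nh^{-2}\bar F'$. As distributions on $(0,1)$, $\Phi_n/\rho_0\to\rho_\infty F'/\rho_0$ and $\bar F'\to F'\ne0$. Hence $\lambda_nh^{-2}\to c<\infty$ and $\rho_\infty=c\rho_0$ a.e. Since $\rho_\infty$ is continuous and $\rho_0$ jumps, $c=0$. Then $\mathcal J(w,\rho_\infty)=\infty$, a contradiction. ∎

## C Additional Proofs

### C.1 Proof of Theorem 3

Here $T$ is constant, and $F(x)=F(0)+\Lambda(x)T$ with $\Lambda(x)=\int_0^xv\asymp x$.

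**Lower bound.** Fix any pair and $x\in[\delta,1]$. If $\|B(x)\|\ge\Lambda(x)$, then $\|B(x)\|^2\ge cx^2\ge c/(nx)$. Otherwise $\sum_iK_i(x)\Lambda(x_i)\le2\Lambda(x)$. At least half of the kernel mass then lies on inputs with $\Lambda(x_i)\le4\Lambda(x)$. There are at most $Cnx$ such inputs, so $\sum_iK_i(x)^2\ge c/(nx)$. Integrating over $x$ gives $\mathrm{MSE}\ge c(\log n)/n$.

**Upper bound.** Let $\zeta(x)=\max\{\delta,\min(x,1-x)\}$. Take $\rho=1/v$ and $w_i=A/\zeta(x_i)^2$, with a constant $A\ge1$ chosen below. By symmetry, consider $y\le\frac12$.

The interval $[y,y+\zeta(y)]$ has mass at least $c/\zeta(y)$. The variational formula for $G(y,y)$ gives $G(y,y)\le C\zeta(y)$.

For $\delta\le t\le\frac12$, the interval $(3t/2,2t]$ has mass at least $cA/t$. Integrating (5) over $[t,3t/2]$ gives $V(t)\ge c'AV(2t)$. Choose $A$ with $c'A\ge2$. Iteration gives $V(x)/V(y)\le2\zeta(y)/x$ for $x\ge\zeta(y)$. Since also $G_y\le G(y,y)$, we get $\|G_y\|_2^2\le C\zeta(y)^3$.

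The variance is therefore at most $Cn^{-2}\sum_i1/\zeta(x_i)\le C(\log n)/n$. Since $(\rho F')'=0$, the calculation behind (14) gives $B=(G_0-G_1)T$. Thus $\|B\|_2^2\le C\delta^3=C/n$. ∎

### C.2 Proof of Equation (3)

The quantities $A_1=\int(wq)^{-2}$, $A_2=\int r\sqrt{wq}$ and $C^\star$ do not depend on $m$. A constant penalty $t$ gives $\mathcal J=s^2A_1t^2+A_2/(4\sqrt t)$. Its minimum over $t$ is $5\cdot2^{-16/5}s^{2/5}A_1^{1/5}A_2^{4/5}$, which gives the upper bound in (3).

The minimizers $\rho_m$ are therefore bounded in $H^1$. Every subsequence has a further subsequence that converges uniformly to some $\rho\ge0$. Drop the first term of (2) and average the periodic coefficients. For each $\eta>0$,

$$\liminf_m\mathcal J(w,\rho_m)\ge\int_0^1\Big(s^2A_1\rho^2+\frac{A_2}{4\sqrt{\rho+\eta}}\Big)dx .$$

Let $\eta\to0$ and minimize the integrand pointwise. This gives the matching lower bound. ∎
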